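# EXACT IDENTIFICATION OF ACTIVE BOUNDS BY O(n) UNCONSTRAINED MINIMIZATIONS FOR CONVEX FUNCTIONS OF POWER GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many unconstrained minimizations are needed to solve a convex problem with simple bounds exactly. The objective is assumed to be strictly convex, with a Bregman distance that satisfies a two-sided power growth condition. This covers strictly convex polynomials of any degree, and smooth strongly convex functions plus arbitrary convex quadratics. A randomized algorithm finds the solution with at most $20n+8$ exact minimizations over coordinate subspaces, $O(n^2)$ line searches and $O(n^3)$ gradient evaluations, all in expectation. Only the last bound involves the growth constants. None involves the scaling of the variables, the size of the solution or its distance from degeneracy. We show that $\Omega(n)$ subspace minimizations are necessary, however large a fixed budget of gradient evaluations and line searches is allowed.

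For arbitrary differentiable strictly convex objectives, we give a deterministic algorithm which may also add diagonal quadratic terms to the objective. It uses $O(n^{3/2}\log(2n+\log\Delta))$ unconstrained minimizations, where $\Delta$ is the ratio of the largest to the smallest nonzero variable or multiplier at the solution.

These bounds count accesses to the objective. The remaining computation in both algorithms is exponential. For the second we give a variant in which the accesses and the remaining work are both quasi-polynomial in $n$ and $\log(2+\log\Delta)$.

**Key words:** simple bounds, active set identification, oracle complexity, conjugate directions, diagonal scaling.

## 1. INTRODUCTION.

We study the problem

$$\mathbf P\qquad \min\{f(x)\mid x\in\mathcal F\},\qquad \mathcal F\triangleq\{x\in\mathbb R^n\mid x^i\ge0,\ i=1,\dots,n\},$$

where $f:\mathbb R^n\to\mathbb R$ is strictly convex and continuously differentiable, with gradient $g$. We denote its solution by $\hat x$.

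Once the bounds active at $\hat x$ are known, **P** is an unconstrained problem. Bertsekas [Ber.76, Ber.82] showed that projected gradient and projected Newton methods find these bounds in finitely many iterations. Schwartz and Polak [ScP.95] proved the same for a family that includes projected conjugate gradient and limited-memory BFGS methods. They inferred that the bounds cost nothing asymptotically, and that a partial conjugate gradient method retains a rate independent of a penalty constant. These results assume strict complementarity and do not say how long identification takes. Later estimates, such as [NSH.19], depend on a condition number and on the smallest active multiplier. This leaves a basic question: *if unconstrained problems can be solved, how much more does it cost to solve* **P**?

To our knowledge, the best bounds in terms of $n$ alone for non-quadratic objectives are combinatorial. The minimizers of $f$ over the $2^n$ coordinate subspaces define a unique sink orientation of a cube [GaS.06], whose sink can be found with $O(1.61^n)$ subspace minimizations [SzW.01]. Gärtner's randomized algorithm [Gar.95] gives $\exp(O(\sqrt n))$. Explicitly given linear problems are better understood. Linear programming has recently been shown by OpenAI to be strongly polynomial; see the account in [SLP.26]. Such a result does not apply to an objective that no finite list of coefficients describes.

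In this paper we prove three results.

*(a)* Under a power growth condition with constants $\gamma,q$ (Assumption 2.1), **P** can be solved exactly with an expected $20n+8$ subspace minimizations, $O(n^2)$ line searches and $O(n^3q^3\log 2\gamma)$ evaluations of $f$ and $g$. Neither strict complementarity nor a nonsingular Hessian is needed.

*(b)* In this model the order $n$ of the number of subspace minimizations is optimal, even for randomized algorithms and $\frac12I\preceq\nabla^2f\preceq\frac32I$.

*(c)* Without any growth condition, if diagonal quadratic terms may be added to $f$, the number of unconstrained minimizations depends only doubly logarithmically on how nearly degenerate the solution is.

These are results on oracle complexity. As in the method of centers of gravity [NeY.83], computation that does not involve $f$ is free, except in Proposition 4.3. For a quadratic, $n+1$ gradients determine the problem, so the content of the results lies in the non-quadratic case.

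Several ingredients have precedents. Random elimination of candidates is familiar from linear programming [Cla.95]. Our conjugate frames resemble the rounding procedure in [BeH.93]. The growth condition is a form of the engulfing property [FoM.04], and is related to the symmetry coefficient in [BBT.17]. Result *(c)* combines diagonal rescaling, as used in [Chu.15], with the elimination of a fixed fraction of a grid, as used for maximum-norm contractions in [CLY.24]. Searches of the latter kind [SoF.26] also underlie the recent work on linear programming.

Sections 2, 3 and 4 establish *(a)*, *(b)* and *(c)*, respectively. Section 5 lists what remains open.

## 2. ALGORITHM MODEL FOR EXACT IDENTIFICATION OF THE ACTIVE SET.

For $I\subset\{1,\dots,n\}$, let $L_I\triangleq\{x\mid x^i=0,\ i\notin I\}$. A *subspace minimization* returns the minimizer $x_I$ of $f$ on $L_I$, together with $g(x_I)$. No sign constraints are imposed. The point $x_I$ is characterized by $x_I\in L_I$ and $g(x_I)\in L_I^\perp$. It equals $\hat x$ if and only if $x_I\ge0$ and $g(x_I)\ge0$. In that case we call $I$ *optimal*. The support of $\hat x$ is an optimal set.

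We define

$$D(x,y)\triangleq f(x)-f(y)-\langle g(y),x-y\rangle,\qquad \rho_y(h)\triangleq D(y+h,y),$$

$$d(x,y)\triangleq D(x,y)+D(y,x)=\langle g(x)-g(y),x-y\rangle .$$

The convex conjugate of $\rho_y$ satisfies $\rho_y^*(g(x)-g(y))=D(y,x)$.

**Assumption 2.1.** There are known constants $\gamma\ge1$ and $q\ge2$ such that, with $p=q/(q-1)$,

$$\gamma^{-1}|t|^p\rho_y(h)\le\rho_y(th)\le\gamma|t|^q\rho_y(h),\qquad\forall y,h\in\mathbb R^n,\ |t|\ge1. \tag{2.1}$$

□

This assumption is in force throughout the section. It is invariant under affine changes of variables. It makes $f$ superlinear, so $\hat x$ and all the $x_I$ exist and $g$ is a bijection of $\mathbb R^n$. We set

$$C\triangleq(2\gamma)^q\ge4,\qquad\Psi(r)\triangleq(C^{4n}r)^q,\qquad\Lambda\triangleq C^5\Psi(C^3),\qquad R\triangleq C^6\Lambda .$$

**Proposition 2.2.** For all $x,x',y,h,v\in\mathbb R^n$ and $|t|\ge1$,

$$\rho_y(th)\le C|t|^q\rho_y(h),\qquad\rho^*_y(tv)\le C|t|^q\rho^*_y(v), \tag{2.2a}$$

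$$d(x,y)\le C\min\{D(x,y),D(y,x)\}, \tag{2.2b}$$

$$|\langle v,h\rangle|\le\gamma[\rho_y(h)+\rho_y^*(v)], \tag{2.2c}$$

$$d(x,x')\le C[d(x,y)+d(x',y)]. \tag{2.2d}$$

*Proof.* The first half of (2.2a) follows from (2.1). For the second, let $\lambda=\operatorname{sign}(t)(\gamma|t|)^{q-1}$, so that $|\lambda|\ge1$ and $t\lambda=|\lambda|^p/\gamma$. Then

$$\rho_y^*(tv)=\sup_h\,[t\lambda\langle v,h\rangle-\rho_y(\lambda h)]\le t\lambda\,\rho_y^*(v)=\gamma^{q-1}|t|^q\rho_y^*(v).$$

With $h=x-y$, convexity gives $d(x,y)\le\rho_y(2h)-\rho_y(h)\le\gamma2^qD(x,y)$. Since $d$ is symmetric, (2.2b) follows. Young's inequality, applied to $h$ and $-h$, gives (2.2c).

Finally, put $h=x-y$, $v=g(x)-g(y)$, and define $h',v'$ in the same way from $x'$. Then

$$d(x,x')=d(x,y)+d(x',y)-\langle v,h'\rangle-\langle v',h\rangle .$$

By (2.2c), this is at most $(1+\gamma)[d(x,y)+d(x',y)]$. □

Thus $d$ satisfies the triangle inequality up to a constant. Its balls may be very elongated, and their shapes may change with both center and radius. We measure them with conjugate directions.

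**Definition 2.3.** Let $y\in\mathbb R^n$ and $\varepsilon>0$. A *line search* along a direction $h\ne0$ returns $t>0$ such that $\varepsilon\le d(y+th,y)\le C\varepsilon$.

A *conjugate frame* at $(y,\varepsilon)$ is built as follows. For $j=1,\dots,n$, perform a line search along any nonzero direction orthogonal to $v_1,\dots,v_{j-1}$. Let $h_j$ be the resulting displacement, and put $v_j=g(y+h_j)-g(y)$. With the frame we associate

$$|h|_y\triangleq\max_j|\langle v_j,h\rangle|/\varepsilon,\qquad|v|^*_y\triangleq\max_j|\langle v,h_j\rangle|/\varepsilon .$$

□

**Lemma 2.4.** For a conjugate frame at $(y,\varepsilon)$, the functions $|\cdot|_y$ and $|\cdot|_y^*$ are norms, and for all $r\ge1$:

*(a)* if $\rho_y(h)\le r\varepsilon$, then $|h|_y\le C^3r$;

*(b)* if $|h|_y\le r$, then $\rho_y(h)\le\Psi(r)\varepsilon$.

The same statements hold for $\rho_y^*$ and $|\cdot|_y^*$.

*Proof.* Both $\rho_y(h_j)$ and $\rho_y^*(v_j)$ are at most $C\varepsilon$. In case *(a)*, (2.2c) gives $|h|_y\le\gamma(r+C)\le C^3r$.

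The matrix $G_{jk}=\langle v_j,h_k\rangle/\varepsilon$ is lower triangular. Its diagonal entries are at least $1$, and by (2.2c) all its entries have modulus at most $2C^2$. Hence $\{h_j\}$ and $\{v_j\}$ are bases. If $h=\sum_k\alpha_kh_k$ and $|h|_y\le r$, then $\|G\alpha\|_\infty\le r$, and forward substitution gives

$$\|\alpha\|_1\le(1+2C^2)^nr\le C^{3n}r .$$

So $h$ is a convex combination of the vectors $\pm C^{3n}r\,h_k$. By (2.2a), $\rho_y(h)\le C(C^{3n}r)^qC\varepsilon\le\Psi(r)\varepsilon$. For $\rho_y^*$, repeat the argument with $G^T$. □

The next lemma is the key step. It lists approximately all the subspaces whose minimizers lie in a given ball, without computing any of those minimizers. For a conjugate frame at $(y,\varepsilon)$, define

$$\mathcal N(y,\varepsilon)\triangleq\{I\mid\exists\,x\in L_I,\ s\in L_I^\perp\ \text{with}\ |x-y|_y\le C^3,\ |s-g(y)|_y^*\le C^3\}. \tag{2.3}$$

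Membership is a linear feasibility problem whose data are the frame, $y$ and $g(y)$. We also put $\mathcal N(y,0)\triangleq\{I\mid y\in L_I,\ g(y)\in L_I^\perp\}$.

**Lemma 2.5.** For all $y$ and all $\varepsilon\ge0$,

$$\{I\mid d(x_I,y)\le\varepsilon\}\subset\mathcal N(y,\varepsilon)\subset\{I\mid d(x_I,y)\le\Lambda\varepsilon\}. \tag{2.4}$$

*Proof.* For $\varepsilon=0$, all three families equal $\{I\mid x_I=y\}$. Let $\varepsilon>0$. The first inclusion follows from Lemma 2.4*(a)*, with $x=x_I$ and $s=g(x_I)$.

For the second, let $x,s$ be as in (2.3), and put $w=g^{-1}(s)$ and $\psi=\Psi(C^3)\varepsilon$. By Lemma 2.4*(b)* and (2.2b), $d(x,y)\le C\psi$ and $d(w,y)\le C\psi$. Hence $d(x,w)\le2C^2\psi$.

Since $g(w)\in L_I^\perp$, the functions $D(\cdot,w)$ and $f$ differ by a constant on $L_I$. Therefore

$$D(x_I,w)\le D(x,w)\le2C^2\psi .$$

It follows that $d(x_I,w)\le2C^3\psi$, and so $d(x_I,y)\le C(2C^3+C)\psi\le\Lambda\varepsilon$. □

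The distances from the points $x_I$ to $\hat x$ may occupy exponentially many different scales, so we cannot afford to visit the scales one after another. The algorithm takes its next scale from the distance between two random candidates.

**Algorithm Model RS:**

*Data:* $\gamma,q$.

*Step 0:* Let $\mathcal A$ be the family of all subsets of $\{1,\dots,n\}$.

*Step 1:* Draw $I,J$ independently and uniformly from $\mathcal A$, and compute $x_I,x_J$. If either solves **P**, stop. Set $y=x_I$ and $\varepsilon=d(x_I,x_J)$. If $\varepsilon=0$, go to Step 5.

*Step 2:* Build a conjugate frame at $(y,\varepsilon)$, and set $U=\{x\mid|x-y|_y\le R\}$. If $U\cap\mathcal F=\emptyset$, go to Step 5.

*Step 3:* Set $\varepsilon'=\varepsilon/(C^4\Lambda)$. Compute $y'\in U\cap\mathcal F$ such that

$$f(y')\le\min_{U\cap\mathcal F}f+\varepsilon'/C. \tag{2.5}$$

If $d(y',y)>2C\Lambda\varepsilon$, go to Step 5.

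*Step 4:* Build a conjugate frame at $(y',\varepsilon')$. Replace $\mathcal A$ by $\mathcal A\cap\mathcal N(y',\varepsilon')$, and go to Step 1.

*Step 5:* Replace $\mathcal A$ by $\mathcal A\setminus\mathcal N(y,\varepsilon)$, and go to Step 1. □

**Lemma 2.6.** No optimal set is ever removed from $\mathcal A$. Moreover,

*(a)* Step 4 removes every $K$ with $d(x_K,\hat x)\ge\max\{d(x_I,\hat x),d(x_J,\hat x)\}$;

*(b)* Step 5 removes every $K$ with $d(x_K,x_I)\le d(x_J,x_I)$.

*Proof.* Whenever Step 3 is reached, let $\tilde x$ minimize $f$ on $U\cap\mathcal F$. Its optimality gives $D(y',\tilde x)\le f(y')-f(\tilde x)$. By (2.2b) and (2.5),

$$d(y',\tilde x)\le\varepsilon'\le\varepsilon. \tag{2.6}$$

Suppose that Step 4 is executed. Then $d(\tilde x,y)\le C(1+2C\Lambda)\varepsilon\le3C^2\Lambda\varepsilon$. By Lemma 2.4*(a)*, $|\tilde x-y|_y\le3C^5\Lambda<R$. So $\tilde x$ is interior to $U$, and convexity gives $\tilde x=\hat x$. By (2.4) and (2.6), all optimal sets belong to $\mathcal N(y',\varepsilon')$. Any $K$ in this family satisfies

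$$d(x_K,\hat x)\le C(\Lambda+1)\varepsilon'\le\frac{2\varepsilon}{C^3}<\frac{\varepsilon}{2C}\le\max\{d(x_I,\hat x),d(x_J,\hat x)\},$$

where the last inequality is (2.2d). This proves *(a)*.

Suppose that Step 5 is executed. We claim that $d(\hat x,y)>\Lambda\varepsilon$. For $\varepsilon=0$ this holds because $y\ne\hat x$. If $\varepsilon>0$ and the claim were false, Lemma 2.4*(a)* would give $\hat x\in U$, and hence $\tilde x=\hat x$. By (2.6), $d(y',y)\le C(1+\Lambda)\varepsilon\le2C\Lambda\varepsilon$, and Step 4 would have been executed instead. The claim and the second inclusion in (2.4) show that $\mathcal N(y,\varepsilon)$ contains no optimal set. The first inclusion gives *(b)*. □

**Lemma 2.7.** Step 3 can be carried out with $O(n^2q^3\log2\gamma)$ evaluations of $f$ and $g$.

*Proof.* On a compact convex set $X\subset\mathbb R^n$, the method of centers of gravity, run in the affine hull of $X$, finds with $k$ evaluations a point whose error in value is at most $(1-1/e)^{k/n}(\max_Xf-\min_Xf)$ [NeY.83].

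Write $f(x)=f(y)+\ell(x)+\rho_y(x-y)$, where $\ell(x)=\langle g(y),x-y\rangle$. On $U$, the last term lies in $[0,\Psi(R)\varepsilon]$. Hence $\tilde x$ belongs to the known polytope

$$X=\{x\in U\cap\mathcal F\mid\ell(x)\le\min_{U\cap\mathcal F}\ell+\Psi(R)\varepsilon\},$$

on which $f$ varies by at most $2\Psi(R)\varepsilon$. So (2.5) is achieved with $O(n\log[C^5\Lambda\Psi(R)])$ evaluations. Finally, $\log\Lambda=O(nq\log C)$, $\log\Psi(R)=O(nq^2\log C)$ and $\log C=q\log2\gamma$. □

**Theorem 2.8.** Under Assumption 2.1, Algorithm Model RS stops at the exact solution of **P** with probability one. In expectation it uses at most $20n+8$ subspace minimizations, $O(n^2)$ line searches and $O(n^3q^3\log2\gamma)$ further evaluations of $f$ and $g$.

*Proof.* Let $r$ be any real function on $\mathcal A$. Call $K$ *extreme* for $r$ if fewer than $|\mathcal A|/4$ members $K'$ satisfy $r(K')\ge r(K)$. Fewer than $|\mathcal A|/4$ members are extreme, as one sees by considering an extreme member with the smallest value of $r$.

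Consequently, at each iteration and conditionally on the past, the following hold together with probability at least $1/4$:

- neither $I$ nor $J$ is extreme for $K\mapsto d(x_K,\hat x)$;
- $J$ is not extreme for $K\mapsto-d(x_K,x_I)$.

In that event Lemma 2.6 shows that the iteration either stops or removes at least a quarter of $\mathcal A$, whichever of Steps 4 and 5 is executed. Since $\mathcal A$ never becomes empty, there can be at most $n\log_{4/3}2<2.5n$ such removals. The expected number of iterations is therefore at most $4(2.5n+1)$. Each iteration uses two subspace minimizations, at most $2n$ line searches, and the evaluations counted in Lemma 2.7 together with $O(n)$ others. □

**Corollary 2.9.** In each of the following cases, **P** can be solved exactly with an expected number of at most $20n+8$ subspace minimizations and the stated expected additional cost. The constants $\kappa$, $m$ and $r$ are assumed known.

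*(a)* Suppose $Q\preceq\nabla^2f(x)\preceq\kappa Q$ for all $x$ and some unknown positive definite $Q$. The cost is $O(n^3\log2\kappa)$ evaluations of $f$ and $g$.

*(b)* Suppose $f$ is a strictly convex polynomial of degree at most $m$. The cost is $O(n^3m^8\log m)$ evaluations of $f$ and $g$.

*(c)* Suppose $f$ is strictly convex and is the sum of a convex quadratic and any number of terms $|\langle a_k,x\rangle-b_k|^r$, with $r>1$ fixed. The cost is $O(n^3)$ evaluations and $O(n^2)$ line searches.

*Proof.* In case *(a)*, (2.1) holds with $q=2$ and $\gamma=\kappa$. One gradient evaluation performs a line search, because $t^2=\kappa\varepsilon/d(y+h,y)$ gives $\varepsilon\le d(y+th,y)\le\kappa^2\varepsilon$.

For the other cases we first show that, for $q\ge2$, the condition

$$d(x,y)\le qD(x,y),\qquad\forall x,y, \tag{2.7}$$

implies (2.1) with $\gamma=(2q)^{q+1}$. Let $\phi(t)=\rho_y(th)/\rho_y(h)$, with $h\ne0$. Using (2.7) with the arguments in both orders gives $p\phi(t)\le t\phi'(t)\le q\phi(t)$. Integration yields (2.1) for $t\ge1$, with $\gamma=1$. It remains to show that $\phi(-1)\le(2q)^{q+1}$ for every $h$.

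Let $a=1/(2q)$ and $\beta=-\phi'(-a)$, and note that $\phi(-a)\le a\beta$. The Bregman distance of $\phi$ satisfies

$$D_\phi(1,-a)=1-\phi(-a)+(1+a)\beta\ge\beta,$$

$$D_\phi(-a,1)=\phi(-a)-1+(1+a)\phi'(1)\le a\beta+2q .$$

By (2.7), $\beta\le\beta/2+2q^2$. Hence $\phi(-a)\le2q$, and $\phi(-1)\le a^{-q}\phi(-a)\le(2q)^{q+1}$.

In case *(b)*, $\phi'$ is a polynomial which increases on $[0,1]$ from $0$ to $\phi'(1)$. Markov's inequality for polynomials gives $\phi''\le2m^2\phi'(1)$ there. Thus $\phi'\ge\phi'(1)/2$ on an interval of length $1/(4m^2)$, and (2.7) holds with $q=8m^2$. A line search costs $O(m)$ evaluations, by interpolation.

For *(c)*, note that (2.7) is preserved by sums and affine substitutions, and holds with $q=2$ for convex quadratics. For the function $|t|^r$, the ratio $d/D$ is homogeneous of degree zero. On the unit circle it is continuous off the diagonal and tends to $2$ at the diagonal. It is therefore bounded. □

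**Remark 2.10.** Adding a penalty $c\|Ax-b\|^2$ to $f$ leaves $\kappa$ in case *(a)* unchanged. Hence the whole cost of finding the active set is independent of $c$ and of the number of penalized equations. This is a global counterpart, in the oracle model, of the asymptotic observation in [ScP.95]. □

**Extension to upper and lower bounds.** Let $\mathcal F$ be any nonempty polyhedron with $N$ faces. Replace the sets $I$ by the faces, $L_I$ by the affine hull of a face, and $L_I^\perp$ by the orthogonal complement of its direction space. Use the usual first order conditions as the stopping test. The proofs are unchanged, and the expected number of iterations is at most $4(1+\log_{4/3}N)$. For a box, $N\le3^n$.

## 3. A LOWER BOUND.

A *line query* returns the restrictions of $f$ and $g$ to an entire line. It includes as special cases an evaluation of $f$ and $g$ and any line search.

**Theorem 3.1.** Let $n\ge3$, and let $M$ be any positive integer. Suppose that a randomized algorithm uses at most $M$ line queries and at most $k$ subspace minimizations. Suppose also that it finds the active set of **P** with probability at least $1/2$ for every $C^\infty$ function satisfying $\frac12I\preceq\nabla^2f\preceq\frac32I$. Then $k\ge(n-7)/5$.

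*Proof.* We construct a random $f$ in which the status of each variable is hidden in a much smaller ball than that of the preceding one.

Let $\chi$ be a smooth function, equal to $1$ on the ball of radius $1/2$ and supported in the open unit ball. Choose $\eta\in(0,1/8]$ so small that the Hessian of $x\mapsto\chi(x/r)\langle\delta,x\rangle$ has norm at most $1/2$ whenever $\|\delta\|\le2\eta r$. Put

$$m=n-2,\qquad l=M+1,\qquad r_0=1/2,\qquad r_{j+1}=\eta r_j/(24l).$$

Define independent random vectors $\delta_0,\dots,\delta_{ml}$ as follows. The last two components of $\delta_j$ form a uniform point of the disc of radius $\eta r_j$ centered at the origin. If $j=il$ with $1\le i\le m$, then the $i$-th component is $\sigma_i\eta r_j$, where $\sigma_i$ is an independent uniform sign. All other components are zero.

Let $c_0=(0,\dots,0,1,1)$ and $c_{j+1}=c_j+\delta_j$. Let $\pi_j$ be the projection of $c_j$ onto $\mathcal F$, and let $B_j$ and $B_j'$ be the closed balls about $\pi_j$ of radii $r_j$ and $r_j/2$. Then $B_{j+1}\subset B_j'$. Set

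$$f(x)=\tfrac12\|x-c_0\|^2-\sum_{j=0}^{ml}\chi\big((x-\pi_j)/r_j\big)\langle\delta_j,x-\pi_j\rangle. \tag{3.1}$$

The Hessian of the $j$-th term vanishes outside $B_j\setminus B_j'$, and these sets are disjoint. So $f$ belongs to the stated class. We have $g(x)=x-c_{j+1}$ on $B_j'\setminus B_{j+1}$, and on all of $B_j'$ when $j=ml$. Hence $\hat x=\pi_{ml+1}$, and the active set is $\{i\le m\mid\sigma_i=-1\}$.

Consider a subspace minimization with index set $I$. If $I$ omits one of the last two indices, then $x_I$ is the projection of $c_0$ onto $L_I$, since this point lies outside $B_0$. The answer then carries no information.

Otherwise, suppose that $I$ is not optimal. Let $i$ be the first index at which it differs from the support of $\hat x$, and put $j=il$. The projection of $c_{j+1}$ onto $L_I$ lies within $\|\delta_j\|$ of $\pi_j$, and at distance $\eta r_j>r_{j+1}$ from $\pi_{j+1}$. It therefore lies in $B_j'\setminus B_{j+1}$ and equals $x_I$. Thus the answer is determined by $\delta_0,\dots,\delta_{il}$.

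We now simulate the algorithm while disclosing an initial segment of the sequence $\{\delta_j\}$.

- At a subspace minimization that includes the last two indices, extend the segment through $\delta_{il}$ if necessary, with $i$ as above. If $I$ is optimal, disclose everything.
- At a line query, disclose the next vector $\delta_j$, if any is left, and answer according to the sum (3.1) truncated at the last disclosed term.

The undisclosed vectors remain independent of everything that the algorithm has seen. The answer to a line query is correct unless the line meets $B_{j+1}$. By projection onto the last two components, this event has probability at most $2r_{j+1}/(\eta r_j)=1/(12l)$. So the simulation agrees with the true run with probability at least $11/12$.

Since $M<l$, no line query discloses a sign $\sigma_i$. A subspace minimization discloses new signs only up to the first one that it guesses wrongly, and hence at most two in expectation. Treat the final answer as one more subspace minimization. If that answer is correct, all $m$ signs have been disclosed. Markov's inequality now gives

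$$\frac12\le\frac{2(k+1)}{m}+\frac1{12},$$

so $k+1\ge m/5$. □

An algorithm that is always correct can be stopped when either count exceeds four times its expected bound, and it still succeeds with probability at least $1/2$. Hence the expected number of subspace minimizations in Theorem 2.8 is optimal to within a constant factor.

## 4. GENERAL STRICTLY CONVEX OBJECTIVES.

We now drop Assumption 2.1 and assume only that $\hat x$ exists. A subspace minimization may report that there is no minimizer. We also allow *regularized minimizations*

$$\min_{x\in\mathbb R^n}\ f(x)+\tfrac12\sum_{i=1}^n\big(e^{-u^i}x^i-a^i\big)^2,\qquad u,a\in\mathbb R^n. \tag{4.1}$$

One gradient evaluation tests whether $\hat x=0$, so we assume that $\hat x\ne0$. Let

$$z\triangleq\hat x-g(\hat x),\qquad\Delta\triangleq\max_i|z^i|\big/\min\{|z^i|\mid z^i\ne0\}.$$

The positive components of $z$ are the free variables. Its negative components are the nonzero multipliers, with their signs changed. For $\zeta\in\mathbb R^n$, define $\zeta(u)$ by

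$$\zeta(u)^i\triangleq\exp(-\operatorname{sign}(\zeta^i)u^i)\,\zeta^i .$$

We say that $I$ *fits* $\zeta$ if it contains every $i$ with $\zeta^i>0$ and no $i$ with $\zeta^i<0$. A set that fits $z$ is optimal. Put $\theta\triangleq1/(3\sqrt n)$.

**Lemma 4.1.** For any $u$, two regularized minimizations produce a Euclidean unit vector $w$ such that

$$\langle w,z(u)\rangle\ge\theta\|z(u)\|_1. \tag{4.2}$$

*Proof.* Let $E=\operatorname{diag}(e^{u^i})$. The solution $x$ of (4.1) is characterized by $E^{-1}x+Eg(x)=a$. Put $b(a)=E^{-1}x-Eg(x)$. Monotonicity of $g$ gives $\|b(a)-b(a')\|\le\|a-a'\|$. Complementarity gives $b(|z(u)|)=z(u)$, where the modulus is taken componentwise. Also $b(0)\ne0$, since otherwise $g(0)=0$ and $\hat x=0$.

Let $t=\|b(0)\|/(2\sqrt n)$ and $b=b(t\mathbf 1)$. Nonexpansiveness yields $t\sqrt n\le\|b\|\le3t\sqrt n$ and

$$\|b-z(u)\|^2\le\big\|t\mathbf 1-|z(u)|\big\|^2 .$$

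On expanding, we obtain

$$2\langle b,z(u)\rangle\ge2t\|z(u)\|_1+\|b\|^2-nt^2\ge2t\|z(u)\|_1 .$$

Take $w=b/\|b\|$. □

Because (4.2) has a margin, it survives small *relative* errors in the components of $z$. We can therefore search over floating point approximations to $z$, whose exponents have only $O(\log(2+\log\Delta))$ bits.

**Theorem 4.2.** Suppose that $f$ is strictly convex and continuously differentiable, and that **P** has a solution. A deterministic algorithm, which needs no knowledge of $\Delta$, finds $\hat x$ exactly with $O(n^{3/2}\log(2n+\log\Delta))$ regularized and subspace minimizations.

*Proof.* Fix $W\ge1$. Let $\mathcal Z$ initially consist of all nonzero vectors whose components are $0$ or $\pm e^{-k\theta/2}$, with $k=0,\dots,\lceil2W/\theta\rceil$. Repeat the following until $\hat x$ is found or $\mathcal Z$ is empty.

*Case 1: some set $I$ fits at least a fraction $\theta/5$ of $\mathcal Z$.* Perform the subspace minimization for $I$. If it does not solve **P**, remove the vectors that $I$ fits.

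*Case 2: there is no such set.* Define

$$\Phi(u)=\frac1{|\mathcal Z|}\sum_{\zeta\in\mathcal Z}\log\|\zeta(u)\|_1,\qquad\text{so that}\qquad\nabla\Phi(u)=-\frac1{|\mathcal Z|}\sum_{\zeta\in\mathcal Z}\frac{\zeta(u)}{\|\zeta(u)\|_1}.$$

Every summand of $\Phi$ is at least $-W-1-\|u\|_\infty$. If $\{i\mid u^i>0\}$ does not fit $\zeta$, then some nonzero component of $\zeta$ is not reduced in modulus, and the summand is at least $-W-1$. Therefore

$$\Phi(u)\ge-W-1-\tfrac\theta5\|u\|_\infty .$$

It follows that $\Phi(u)+\frac\theta4\|u\|_\infty$ attains its minimum. At a minimizer, $\|\nabla\Phi(u)\|_1\le\theta/4$. Apply Lemma 4.1 at this $u$, and remove every $\zeta$ for which

$$\xi(\zeta)\triangleq\langle w,\zeta(u)\rangle/\|\zeta(u)\|_1<\theta/2 .$$

The numbers $\xi(\zeta)$ are at least $-1$, and their mean is at most $\theta/4$. Hence the fraction $\alpha$ removed satisfies $(1-\alpha)\theta/2-\alpha\le\theta/4$, which gives $\alpha\ge\theta/5$.

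In both cases a fraction $\theta/5$ is removed unless **P** is solved. The procedure thus ends after $O(n^{3/2}\log(2nW))$ repetitions.

Suppose that $W\ge\log\Delta$. Rounding down the moduli of the components of $\bar z=z/\|z\|_\infty$ gives a member $\zeta$ of the initial set with the same signs as $z$. For every $u$,

$$\|\zeta(u)-\bar z(u)\|_1\le\tfrac\theta2\|\bar z(u)\|_1,\qquad\|\zeta(u)\|_1\le\|\bar z(u)\|_1 .$$

By (4.2), $\xi(\zeta)\ge\theta/2$, so Case 2 never removes $\zeta$. Nor does Case 1, because a set that fits $\zeta$ is optimal. Hence the procedure finds $\hat x$.

Finally, run the procedure with $W=(2n)^{2^j}$, $j=0,1,\dots$. The bounds on the costs form a geometric sequence, whose sum has the stated order. □

The exponentially large set $\mathcal Z$ can be avoided by a reduction to a fixed point problem.

**Proposition 4.3.** Let $W\ge\log\Delta$ be known, and put $B=W+2$, $\Omega=[-B,B]^n$ and $\lambda=1-1/(5B)$. Suppose that a deterministic algorithm, given evaluation access to any maximum-norm $\lambda$-contraction of $\Omega$ into itself, finds a point displaced by at most $1/10$ in $T$ evaluations and operations. Then **P** can be solved with $O(Tn\log2n)$ regularized minimizations, one subspace minimization, and a number of further operations polynomial in $n$ and $T$. Exponentials and square roots count as single operations.

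*Proof.* For $i$ in the support of $z$, let $\sigma_i=\operatorname{sign}z^i$ and $\mu_i=\log|\bar z^i|\in[-W,0]$. Define

$$F(u)=\log\|\bar z(u)\|_\infty=\max_i(\mu_i-\sigma_iu^i).$$

If $Y$ is a random variable in $[-1,1]$, Hoeffding's lemma gives $\log\mathbb Ee^{\theta Y}\le\theta\,\mathbb EY+\theta^2/2$. Apply this to $Y=-\sigma_iw^i$, with $i$ drawn with probability $|z(u)^i|/\|z(u)\|_1$. By (4.2), the step $u\mapsto u+\theta w$ reduces $\log\|\bar z(u)\|_1$ by at least $\theta^2/2$. Hence $\lceil18n(1+\log n)\rceil$ such steps reduce $F$ by at least $1$. Projection onto the box of radius $1$ about the starting point preserves this reduction. We obtain a point $S(u)$ with

$$\|S(u)-u\|_\infty\le1,\qquad F(S(u))\le F(u)-1 .$$

Let $v^i=\sigma_i(\mu_i+4B)$ on the support of $z$, and $v^i=0$ elsewhere. For $\|u\|_\infty\le B+1$ we have $\|u-v\|_\infty=F(u)+4B$, and for $u\in\Omega$ this number lies in $[3B,5B]$. Thus $\|S(u)-v\|_\infty\le\lambda\|u-v\|_\infty$ on $\Omega$.

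We answer the queries $u_1,u_2,\dots$ of the fixed point algorithm as follows. Let $a_k$ be the componentwise projection of $S(u_k)$ onto the box

$$\bigcap_{j<k}\{a\mid\|a-a_j\|_\infty\le\lambda\|u_k-u_j\|_\infty\},$$

and return the projection of $a_k$ onto $\Omega$. We claim that this box is nonempty and that $\|a_k-v\|_\infty\le\lambda\|u_k-v\|_\infty$. By induction and the triangle inequality, the cubes in the intersection and the cube of radius $\lambda\|u_k-v\|_\infty$ about $v$ meet pairwise. Hence they have a common point. The last cube contains $S(u_k)$, and componentwise projection onto a box that meets this cube keeps the point inside it. This proves the claim.

The answers are $\lambda$-Lipschitz, so they extend componentwise to a $\lambda$-contraction of $\Omega$. This remains true when the output $u$ is treated as one more query, with unprojected answer $a$. Hence the projection of $a$ onto $\Omega$ is within $1/10$ of $u$.

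Let $i$ attain the maximum in $F(u)$. Then

$$\sigma_i(a^i-u^i)\ge(1-\lambda)\|u-v\|_\infty\ge3/5 .$$

This forces $\sigma_iu^i\ge B-1/10$, and so $F(u)<-W$. Consequently $\sigma_ju^j>0$ throughout the support of $z$, and $\{j\mid u^j>0\}$ is optimal. □

The deterministic algorithm of Soleymani and Farina [SoF.26] finds approximate fixed points of maximum-norm contractions in time quasi-polynomial in the dimension and the number of bits of accuracy. With it, all the costs in Proposition 4.3 are quasi-polynomial in $n$ and $\log(2+W)$.

## 5. CONCLUSION.

For strictly convex objectives of power growth, the active bounds can be identified at an expected oracle cost polynomial in $n$, regardless of scaling and degeneracy. The number of subspace minimizations needed is $\Theta(n)$. For general differentiable strictly convex objectives, diagonal regularization reduces the dependence on near-degeneracy to a double logarithm.

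Two questions remain. We have not removed $\Delta$ from Theorem 4.2, and we do not know whether a bound polynomial in $n$ alone holds for all strictly convex functions. We also do not know how to sample from the family $\mathcal A$ efficiently, although membership in it is decided by linear programs.
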